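\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage, indentfirst, cite}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{scenario}{Scenario}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{\LARGE\bf Unavoidable Leakage in Distributed Estimation\\ of Graph Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how much the nodes of a graph must learn about a matrix $W$ in order to estimate its spectrum, when each of them starts with one row. We take $W$ to be symmetric, with independent uniform entries on a known connected $N$-node graph. The nodes follow the algorithm but have unlimited computing power. Information is counted in real numbers, that is, in units of $\log(1/\epsilon)$ bits as the error $\epsilon$ tends to zero. We show that under every algorithm, a node $v$ learns at least $\sum_B\min\{N,2|B|-1\}$ numbers, where $B$ ranges over the components left by deleting $v$. One algorithm meets this bound at all nodes simultaneously. The same bound holds for a coalition of nodes, and it is exact on trees and cycles. We also find the exact leakage to a coalition when each component that it leaves has a mirror image. This leakage can be of order $N^2$, and it need not be an integer. Finally, we show that the algorithm of Yang and Tang, started from zero with almost any publicly known gains, lets every node narrow $W$ down to a finite set.
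\end{abstract}

\section{Introduction}\label{sec:intr}

The eigenvalues of a matrix associated with a network describe its connectivity and the dynamics that it supports. Many algorithms let the nodes compute these eigenvalues without a central processor \cite{Franceschelli13, YangTang15, Charalambous16, Gusrialdi17, Maus25}. In the formulation of Yang and Tang \cite{YangTang15}, each node holds one row of a matrix $W$, would rather keep that row to itself, and wants all $N$ eigenvalues. Their algorithm never transmits a row. This leaves open what its messages disclose, and how little the best algorithm could disclose.

Part of the answer is known from secure computation. On a $2$-connected graph, any finite function can be computed so that no single node learns more than the output \cite{BGW88, BJLM06}. Bl\"aser et al.\ \cite{BJLM04} related the loss at a cut vertex to communication complexity. For symmetric Boolean functions, they gave a protocol that is optimal at all nodes within a restricted class of protocols. In the consensus literature, leakage is often measured by mutual information \cite{LiQ20}. For summation, a coalition learns one number, a partial sum, from each component that it separates \cite{Kreitz10}, and there are recent bounds for the maximum and the median \cite{YuW26}. Liu et al.\ \cite{LiuY19} showed that an observer of all node states can recover the equations in consensus-based linear solvers, and they obtained partial results for a local observer. Differential privacy for graph spectra \cite{FanC26} concerns the different question of what a released answer reveals. For the spectrum, we know of no earlier lower bound beyond the output itself and the partial sums of the trace.

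In this paper, we show that a component with $n\le N/2$ nodes must give up at least $2n-1$ numbers. Our setting is a random symmetric matrix on a fixed, known graph, with passive observers and an error that tends to zero (Section~\ref{sec:probform}). We first count the parameters through which a component affects the spectrum (Section~\ref{sec:count}). We then turn these counts into bounds on the leakage for every graph and coalition (Section~\ref{sec:bound}). The bounds meet for every single node of every graph, and for every coalition on a tree or cycle. Moreover, one algorithm is optimal against all single nodes at once (Section~\ref{sec:sce1}). A second-order argument gives the exact leakage when every component has a mirror image (Section~\ref{sec:sce2}). Our examples show that the worst leakage to $t$ nodes is asymptotically $(t+1)N$ for fixed $t$, that three nodes may have to learn exactly $100.5$ numbers, and that the algorithm of \cite{YangTang15} can disclose far more than is necessary (Section~\ref{sec:exam}). We end with the cases that remain open (Section~\ref{sec:conc}).

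\section{Problem Formulation}\label{sec:probform}

Let $\G$ be a connected undirected graph with node set $\V=\{1,\ldots,N\}$, where $N\ge2$, and suppose that all nodes know $\G$. A \emph{matrix on} $\G$ is a real symmetric matrix $W=[w_{ij}]$ with $w_{ij}=0$ whenever $i\ne j$ are not adjacent. Its \emph{entries} are the remaining free parameters, one for each node and each edge. We write $\lambda(W)\in\R^N$ for its sorted eigenvalues.

\begin{assumption}\label{asm:W}
The entries of $W$ are independent and uniform on $[0,1]$, and node $i$ knows row $i$.
\end{assumption}

Assumption~\ref{asm:W} is in force throughout. It is a symmetric version of the random sensor measurements in \cite{YangTang15}. In particular, $W$ is almost surely cyclic, which is the favorable case there.

An \emph{algorithm} runs for finitely many rounds, and each node has an independent private random seed. In each round, a node sends each neighbor a message over a private link. The message is an arbitrary Borel function of the node's row, its seed, and the messages that it has received. There is no limit on message size or computation. At the end, each node outputs an estimate of $\lambda(W)$. A \emph{scheme} consists of one algorithm for each $\epsilon>0$, such that the probability that some node errs by more than $\epsilon$ in some eigenvalue tends to zero with $\epsilon$.

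A \emph{coalition} is a nonempty proper subset $\C\subset\V$, whose members follow the algorithm but pool what they see. Let $\omega$ denote their rows. Their \emph{view} $Z$ consists of $\omega$, their seeds, and all messages that they receive.

\begin{definition}\label{def:leak}
The \emph{unavoidable leakage} to $\C$ is
\begin{align}
\ell(\C)=\inf_{\text{schemes}}\ \liminf_{\epsilon\to0}\frac{I(W;Z\mid\omega)}{\log(1/\epsilon)},\label{eq:leak}
\end{align}
where $I$ denotes mutual information and logarithms are binary.
\end{definition}

Thus, learning one new entry to within $\epsilon$ counts as one number. The scheme in \eqref{eq:leak} may depend on $\C$. All our upper bounds also hold with $\limsup$ in place of $\liminf$, and with no probability of failure. Constants in $O(\cdot)$ may depend on $\G$, but not on $\epsilon$. Our goal is to determine $\ell(\C)$.

\section{Counting the Parameters of a Component}\label{sec:count}

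In this section, we attach two integers to each connected component of $\G-\C$ and estimate them. From now on, $B$ denotes such a component, and sums over $B$ run over all of them.

The entries unknown to $\C$ are those of the blocks $X_B=W_{BB}$. We write $X=(X_B)_B$, so that $W=(\omega,X)$. For $U\subset\V$, let $\chi_U(z)=\det(zI-W_{UU})$. The \emph{transfer matrix} of $B$ is
\begin{align*}
F_B(z)=W_{\C B}(zI-X_B)^{-1}W_{B\C}.
\end{align*}
Taking a Schur complement gives
\begin{align}
\Gamma(z):=[(zI-W)^{-1}]_{\C\C}=\Bigl(zI-W_{\C\C}-\sum_BF_B(z)\Bigr)^{-1},\qquad
\chi_\V(z)=\frac{\prod_B\chi_B(z)}{\det\Gamma(z)}.\label{eq:schur}
\end{align}
We often represent the spectrum by the polynomial map
\begin{align*}
f(W)=(\tr W,\tr W^2,\ldots,\tr W^N).
\end{align*}
Where the eigenvalues are distinct, $f$ and $\lambda$ differ by a smooth change of coordinates.

A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial in the entries. A matrix that depends polynomially on $W$ generically has its maximum rank. Hence, to bound a generic rank from below, we may evaluate it at any matrix on $\G$, including one with entries that vanish or lie outside $[0,1]$. We write $\partial_\xi$ for the derivative in a direction $\xi$ in the space of entries.

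\begin{definition}\label{def:rd}
For directions $\xi$ that change only $X_B$, let $r_B$ be the generic rank of $\xi\mapsto\partial_\xi f$, and let $d_B$ be the generic rank of $\xi\mapsto\partial_\xi F_B$.
\end{definition}

The second rank is well defined because $\chi_B^2\,\partial_\xi F_B$ is polynomial in $W$ and $z$. Its degree in $z$ is at most $2|B|-2$. To estimate the two ranks, we use a fact from the inverse eigenvalue problem for trees \cite{Duarte89, Monfared13}, whose short proof we include:

\begin{lemma}\label{lem:tree}
Let $M$ be a generic matrix on a tree with $n$ nodes, let $p$ be a node, and let $g(z)=[(zI-M)^{-1}]_{pp}$. Then, $g$ has $n$ distinct poles, and $\partial_\xi g\not\equiv0$ for every direction $\xi\ne0$.
\end{lemma}

\begin{proof}
We use induction, the case $n=1$ being clear. Root the tree at $p$. For each child $u$ of $p$, let $g_u$ be the corresponding function of the subtree rooted at $u$. Then,
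\begin{align}
1/g(z)=z-m_{pp}-\sum_um_{pu}^2\,g_u(z).\label{eq:rec}
\end{align}
Generically, every $m_{pu}$ is nonzero and the subtrees have disjoint spectra, since their diagonals can be shifted separately. Hence, $1/g$ has $n-1$ finite poles, and $g$ has $n$ poles. These are simple because $M$ is symmetric.

Now suppose $\partial_\xi g\equiv0$ and differentiate \eqref{eq:rec}. The functions $\partial_\xi(m_{pu}^2g_u)$ vanish at infinity and have disjoint sets of poles. Thus, each of them is zero, and so is $\xi_{pp}$. Since $g_u=1/z+O(z^{-2})$ and $\partial_\xi g_u=O(z^{-2})$, we get $\xi_{pu}=0$ and then $\partial_\xi g_u\equiv0$. By induction, $\xi=0$.
\end{proof}

The first conclusion of Lemma~\ref{lem:tree} says that the pair $(M,e_p)$ is controllable. By passing to a spanning tree, we see that it holds generically on every connected graph.

\begin{lemma}\label{lem:rank}
Suppose $B$ has $n$ nodes and has $t_B$ neighbors in $\C$. Then,
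\begin{align}
\min\{N,2n-1\}\le r_B\le\min\{N,d_B\},\qquad d_B\le n(t_B+1)-1.\label{eq:rank}
\end{align}
If, in addition, every node outside $\C$ is adjacent to all of $\C$, and $B$ is a clique with $n>t=|\C|$, then
\begin{align}
d_B=n(t+1)-\tbinom{t+1}{2},\qquad r_B=\min\{N,d_B\}.\label{eq:clique}
\end{align}
\end{lemma}

\begin{proof}
Write $X_B=Q\diag(\mu)Q^T$ with $Q$ orthogonal, and let $c_j^T$ be row $j$ of $Q^TW_{B\C}$. Then,
\begin{align*}
F_B(z)=\sum_{j=1}^n\frac{c_jc_j^T}{z-\mu_j}.
\end{align*}
By generic controllability, the $\mu_j$ are distinct and the $c_j$ are nonzero. So $(\mu,c)$ is locally a smooth function of $X_B$. Comparing double and simple poles shows that $\partial_\xi F_B\equiv0$ if and only if $\partial_\xi(\mu,c)=0$. In that case, $\partial_\xi\chi_\V\equiv0$ by \eqref{eq:schur}. This gives $r_B\le d_B$, and $r_B\le N$ is clear. The vector $(\mu,c)$ has at most $n(t_B+1)$ nonzero coordinates, and $\sum_j\|c_j\|^2$ is fixed by $\omega$. This gives the bound on $d_B$.

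In the clique case, $(\mu,Q)$ are local coordinates for $X_B$, and $W_{B\C}$ generically has rank $t$. So $Q^TW_{B\C}$ ranges over an orbit of the orthogonal group of dimension $nt-\binom{t+1}{2}$. This proves the formula for $d_B$ in \eqref{eq:clique}.

For the lower bounds, we add nodes to $B$ one at a time. For $U\supset B$, let $r(U)$ be the generic rank of the derivative of the spectrum of $M=W_{UU}$ with respect to $X_B$. A diagonal matrix shows that $r(B)=n$. Let $u\notin U$, and let $P$ be its set of neighbors in $U$. We claim that $r(U\cup\{u\})\ge r(U)$, with strict inequality if, at a generic $M$, some direction $\xi$ in $X_B$ satisfies
\begin{align}
\partial_\xi\lambda(M)=0,\qquad\partial_\xi[(zI-M)^{-1}]_{PP}\not\equiv0.\label{eq:new}
\end{align}
To see this, take a real $z_0$ outside the spectrum of $M$ and a vector $b$ supported on $P$. Border $M$ with the column $\tau b$ and the diagonal entry $z_0$. Near $\tau=0$, the eigenvalues of the new matrix are analytic in $(M,\tau)$ and equal
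\begin{align*}
\lambda_j(M)+O(\tau^2)\quad\text{and}\quad z_0+\tau^2b^T(z_0I-M)^{-1}b+O(\tau^4).
\end{align*}
Divide the last row of their Jacobian by $\tau^2$ and let $\tau\to0$. The limit is the old Jacobian with one additional row. Under \eqref{eq:new}, we can choose $z_0$ and $b$ so that this row does not annihilate $\xi$. The claim follows because rank is lower semicontinuous.

To prove the lower bound in \eqref{eq:rank}, we may delete edges, since this cannot increase $r_B$. So assume that $\G$ is a tree in which $B$ is connected, and add nodes so that $U$ stays connected. Now $X_B$ has $2n-1$ entries. As long as $r(U)<2n-1$, some $\xi\ne0$ satisfies the first condition in \eqref{eq:new}, and Lemma~\ref{lem:tree} supplies the second. Hence, $r(U)=\min\{|U|,2n-1\}$ at every step.

In the clique case, this bound gives $r(B\cup\C)=n+t$. Every node added afterwards has $P\supset\C$. As long as $r(U)<d_B$, there is a $\xi$ with $\partial_\xi\lambda(M)=0$ and $\partial_\xi F_B\not\equiv0$. The first identity in \eqref{eq:schur}, applied to $M$, then gives \eqref{eq:new}. Therefore, $r_B=\min\{N,d_B\}$.
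\end{proof}

We call two distinct components $B$ and $B'$ \emph{twins} if the subgraphs induced on $B\cup\C$ and $B'\cup\C$ are isomorphic by a map that fixes each node of $\C$. We will determine $\ell(\C)$ exactly in the following two scenarios:

\begin{scenario}\label{sce:thin}
Every component with at most $N/2$ nodes is a tree or has only one neighbor in $\C$.
\end{scenario}

\begin{scenario}\label{sce:twin}
Every component has a twin.
\end{scenario}

Scenario~\ref{sce:thin} includes every single node of every graph, and every coalition on a tree or cycle. Scenario~\ref{sce:twin} allows components that are dense and have many neighbors in $\C$.

\section{Bounding the Leakage}\label{sec:bound}

In this section, we bound $\ell(\C)$ in terms of $r_B$ and $d_B$, for every graph and coalition. We begin with a standard property of interactive communication (cf.\ \cite{Maurer93}):

\begin{lemma}\label{lem:indep}
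Under every algorithm, the blocks $X_B$ are conditionally independent given $Z$.
\end{lemma}

\begin{proof}
Let $Y_B$ consist of $X_B$ and the seeds in $B$. The $Y_B$ are independent given $\omega$ and the seeds in $\C$. Reveal the messages received by $\C$ in chronological order. A message from a member of $\C$ is a function of what has been revealed. A message from $B$ is a function of $Y_B$ and what has been revealed. Conditioning on either kind preserves independence.
\end{proof}

The coalition's uncertainty therefore has product form, although it knows the spectrum accurately. To exploit this, fix $\omega$ and consider a product $S=\prod_BS_B$ of measurable sets of blocks, with positive volume. We call $S$ \emph{$(\eta,\epsilon)$-flat} if $f$ maps at least a fraction $\eta$ of $S$ into one Euclidean ball of radius $\epsilon$.

\begin{lemma}\label{lem:vol}
Let $\rho\ge0$. Suppose that for almost every $(\omega,X)$ and every $\eta>0$, there are a neighborhood of $X$ and a constant $K$ such that, for all small $\epsilon$, every $(\eta,\epsilon)$-flat product set in the neighborhood has volume at most $K\epsilon^\rho$. Then, $\ell(\C)\ge\rho$.
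\end{lemma}

\begin{proof}
Take a scheme and a sequence $\epsilon\to0$ that attains the lower limit in \eqref{eq:leak}. Along a subsequence, the failure probability $\delta$ given $\omega$ tends to zero for almost every $\omega$. By Fatou's lemma, it suffices to prove the bound with such an $\omega$ fixed. Let $\mathcal I=I(X;Z)$, which we may assume to be finite. Let $k$ be the number of components, and let $\eta\le2^{-k-1}$. By compactness, we can cut the cube of values of $X$ into a finite grid of boxes so that the volume bound holds, with a common constant, in boxes of total volume at least $1-\eta$.

By Lemma~\ref{lem:indep}, the density of $X$ given $Z$ is a product $\prod_Bp_B$. Thus, $\mathcal I=\sum_B\E\log p_B(X_B)$, and each term is nonnegative. Since $-s\log s\le1$ on $[0,1]$, we have $\E|\log p_B(X_B)|\le\mathcal I+2$. Let $J$ record the box that contains $X$ and the integers $\lfloor\log p_B(X_B)\rfloor$. The bound on their means shows that $J$ has entropy $O(\log(2+\mathcal I))$.

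Given $(Z,J)$, the point $X$ lies in a product set $S$ on which its density varies by a factor of at most $2^k$. An accurate output places $f(W)$ in a ball of radius $L\epsilon$ determined by $Z$, where $L$ depends only on $N$. If $S$ is not $(\eta,L\epsilon)$-flat, the conditional probability of an accurate output is at most $2^k\eta\le1/2$. Such an $S$ therefore occurs with probability at most $2\delta$. Consequently,
\begin{align*}
\mathcal I+O(\log(2+\mathcal I))\ge I(X;Z,J)\ge\E\log\frac1{\vol S}\ge(1-\eta-2\delta)\,\rho\log\frac1\epsilon-O(1).
\end{align*}
Let $\epsilon\to0$ and then $\eta\to0$.
\end{proof}

\begin{theorem}\label{thm:bounds}
For every graph, every coalition $\C$, and every component $B_0$,
\begin{align}
\sum_B\min\{N,2|B|-1\}\le\sum_Br_B\le\ell(\C)\le\min\Bigl\{r_{B_0}+\sum_{B\ne B_0}d_B,\ \frac12\sum_B(d_B+r_B)\Bigr\}.\label{eq:bounds}
\end{align}
\end{theorem}

\begin{proof}
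The first inequality is in Lemma~\ref{lem:rank}. For the second, take a generic $W$. For each $B$, there are $r_B$ entries of $X_B$ with respect to which $f$ has injective derivative. Near $W$, with all other entries fixed, confining $f$ to a ball of radius $\epsilon$ confines these entries to a set of diameter $O(\epsilon)$. By Fubini's theorem, an $(\eta,\epsilon)$-flat product set near $X$ satisfies $\eta\vol S_B=O(\epsilon^{r_B})$. Multiply over $B$ and apply Lemma~\ref{lem:vol}.

For the upper bounds, we use local coordinates. Near a generic $W$, the map $\lambda$ is smooth, and it is stationary in every direction in $X_B$ that leaves $F_B$ stationary. The constant rank theorem therefore gives smooth functions $u_B=u_B(\omega,X_B)\in\R^{d_B}$ and $\Lambda$ such that
\begin{align*}
\lambda(W)=\Lambda(\omega,u),\qquad u=(u_B)_B,
\end{align*}
where $\partial\Lambda/\partial u_B$ has constant rank $r_B$. Given $\eta>0$, choose a finite grid on the values of $W$ so that, with probability at least $1-\eta$, the closed box containing $W$ lies in such a coordinate neighborhood.

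Let the coalition send $\omega$ to all nodes, and let each component collect $X_B$ at one of its nodes over internal links. All further messages are public announcements, so $I(W;Z\mid\omega)$ is at most their entropy given $\omega$. First, the box is announced, which takes $O(1)$ bits. If it lies in no coordinate neighborhood, all entries are announced to within $\epsilon/N$. This adds $O(\eta)$ to the ratio in \eqref{eq:leak}. Otherwise, let $\gamma$ be a small constant multiple of $\epsilon$, and proceed in one of two ways.

In the first way, each $B\ne B_0$ announces $u_B$ rounded to multiples of $\gamma$. By the constant rank theorem, after shrinking the neighborhoods, $\lambda$ is a smooth function of $\omega$, these $u_B$, and $r_{B_0}$ of its own coordinates. The component $B_0$ computes those coordinates to within $O(\gamma)$ and announces them, rounded in the same way. This gives the first upper bound.

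In the second way, each $B$ announces only $\bar u_B$, the vector $u_B$ rounded to multiples of $\sqrt\gamma$. This takes $\frac12d_B\log(1/\gamma)+O(1)$ bits. Every node can now compute $D_B=(\partial\Lambda/\partial u_B)(\omega,\bar u)$, and Taylor's theorem gives
\begin{align*}
\lambda(W)=\Lambda(\omega,\bar u)+\sum_BD_B(u_B-\bar u_B)+O(\gamma).
\end{align*}
The term belonging to $B$ has norm $O(\sqrt\gamma)$ and lies in a known space of dimension $r_B$. So $B$ can announce it to within $O(\gamma)$ using $\frac12r_B\log(1/\gamma)+O(1)$ bits. Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Determining the Leakage in Scenario~\ref{sce:thin}}\label{sec:sce1}

In this section, we evaluate the leakage in Scenario~\ref{sce:thin}. For single nodes, we then give an algorithm that does not need to know which node is curious, and we identify what is leaked.

\begin{theorem}\label{thm:sce1}
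In Scenario~\ref{sce:thin}, and in particular whenever $\C$ is a single node or $\G$ is a tree or cycle,
\begin{align}
\ell(\C)=\sum_B\min\{N,2|B|-1\}.\label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
Let $|B|=n\le N/2$. If $B$ is a tree, then $X_B$ has $2n-1$ entries, so $d_B\le2n-1$. If $B$ has one neighbor in $\C$, the same bound is in \eqref{eq:rank}. In both cases, \eqref{eq:rank} gives $r_B=d_B=2n-1$. At most one component has more than $N/2$ nodes, and it has $r_B=N$. Apply Theorem~\ref{thm:bounds} with this component as $B_0$, or with any $B_0$ if there is none.
\end{proof}

To attain \eqref{eq:main} at all single nodes together, we use the following result \cite{BGW88, BJLM06}. On a $2$-connected graph with at least three nodes, any function of finitely valued inputs, with a prescribed output for each node, can be evaluated so that the law of each node's view depends only on that node's input and output. We call this a \emph{private evaluation}. As in \cite{BJLM04}, we apply it piece by piece, moving from small parts of the graph toward large ones.

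A \emph{piece} of $\G$ is a maximal $2$-connected subgraph or a bridge. Joining each node to the pieces that contain it produces a tree. Give weight $1$ to the nodes and $0$ to the pieces. Root this tree at a centroid, that is, a vertex whose removal leaves parts of weight at most $N/2$. If a bridge is a centroid, then so are its ends, so we may assume that the root is not a bridge. If a piece has parent $v$, the nodes below it form a component of $\G-v$ with at most $N/2$ nodes. These are all the components of $\G-v$, except for one on the side of the root when $v$ is not the root.

A \emph{summary} of a component $B$ of $\G-v$ is a pair $(\mu,c)$ with $X_B=Q\diag(\mu)Q^T$ and $W_{Bv}=Qc$ for some orthogonal $Q$. We may replace $B$ by $|B|$ leaves attached to $v$, with diagonal entries $\mu_j$ and edge weights $c_j$. This is an orthogonal similarity that fixes all coordinates outside $B$, as in divide-and-conquer eigensolvers \cite{GuM95}.

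\begin{algorithm}[For all single nodes]\label{alg:one}
All rounding is to multiples of a parameter $\gamma$.
\begin{enumerate}
\item Each node rounds its row.
\item The pieces other than the root are processed from the bottom up. Consider a piece with parent $v$, and let $B$ be the component below it. The nodes of the piece privately evaluate a rounded summary of $B$, chosen by a fixed rule, in which all lower components have been replaced by their rounded summaries. Only $v$ receives the result. If the piece is a bridge, its lower end computes the result alone.
\item The root computes the rounded spectrum $\hat\lambda$ of the resulting matrix. It does so alone if it is a node, and by private evaluation if it is a piece. Then $\hat\lambda$ is sent to all nodes.\hfill$\blacksquare$
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\gamma$ be a sufficiently small constant multiple of $\epsilon$. Then, Algorithm~\ref{alg:one} always has error at most $\epsilon$, and for every coalition $\C=\{v\}$,
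\begin{align*}
I(W;Z\mid\omega)\le\ell(\{v\})\log(1/\epsilon)+O(1).
\end{align*}
\end{theorem}

\begin{proof}
Each step applies an orthogonal similarity, a perturbation of norm $O(\gamma)$, or both. By Weyl's inequality, $\hat\lambda=\lambda(W)+O(\gamma)$.

The private evaluations use fresh randomness. Hence, the law of the view of $v$ depends on $W$ only through $\omega$, the summaries that $v$ receives, and $\hat\lambda$. It suffices to count the possible values of these given $\omega$. The summary of a component $B$ with $n$ nodes is a bounded point of $\gamma\mathbb Z^{2n}$ with $\|c\|=\|W_{Bv}\|+O(\gamma)$. It therefore has $O(\gamma^{-(2n-1)})$ possible values.

If $v$ is the root, these data determine $\hat\lambda$. Otherwise, let the component on the side of the root have $n_0$ nodes. Together with its exact summary, the data determine $\lambda(W)$ to within $O(\gamma)$, in a Lipschitz manner. That summary lies in the product of a bounded subset of $\R^{n_0}$ and a known sphere in $\R^{n_0}$. Since $\hat\lambda$ is also a bounded point of $\gamma\mathbb Z^N$, it has $O(\gamma^{-\min\{N,2n_0-1\}})$ possible values. The exponents add up to \eqref{eq:main}.
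\end{proof}

For exact algorithms, we can name the leaked numbers. The algebraic step below extends to graphs the fact that half of a Jacobi matrix and its spectrum determine the other half \cite{Hochstadt79}.

\begin{proposition}\label{pro:exact}
Suppose an algorithm gives node $v$ the exact spectrum almost surely. Then, the view of $v$ almost surely determines $\chi_B$ and $F_B$ for every component $B$ of $\G-v$ with $|B|\le N/2$. In particular, a middle node of a path can recover all of $W$.
\end{proposition}

\begin{proof}
Let $R=\V\setminus B$, and let $\psi=\chi_BF_B$, a polynomial of degree less than $|B|$. A Schur complement gives $\chi_\V=\chi_B\chi_R-\psi\chi_{R\setminus\{v\}}$. Form $W'$ from $W$ by redrawing $X_B$ from its conditional law given $Z$. By Lemma~\ref{lem:indep}, $(W',Z)$ and $(W,Z)$ have the same law. So $W'$ and $W$ almost surely have the same spectrum, and
\begin{align*}
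(\chi_B-\chi_B')\,\chi_R=(\psi-\psi')\,\chi_{R\setminus\{v\}}.
\end{align*}
Since $R$ is connected, $(W_{RR},e_v)$ is almost surely controllable, which makes $\chi_R$ and $\chi_{R\setminus\{v\}}$ coprime. Thus, $\chi_R$ divides $\psi-\psi'$. Its degree is at least $|B|$, so $\psi=\psi'$ and $\chi_B=\chi_B'$. A random variable that agrees with a conditionally independent copy of itself is a function of the condition, which proves the first claim. On a path, each component at a middle node has at most $N/2$ nodes. Its entries are nonnegative, so \eqref{eq:rec} recovers them from $F_B$ one at a time.
\end{proof}

\section{Determining the Leakage in Scenario~\ref{sce:twin}}\label{sec:sce2}

In this section, we show that the last bound in \eqref{eq:bounds} is exact in Scenario~\ref{sce:twin}. The first-order argument of Section~\ref{sec:bound} forces at most $N$ numbers out of each component, so we turn to mixed second derivatives. Their use in communication lower bounds goes back to Abelson \cite{Abelson80}. The main task is to compute their rank, which we do by an argument in the spirit of reflection positivity \cite{FILS78}.

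Let $B$ and $B'$ be twins, and use the isomorphism to identify their entries. Write $x=X_B$ and $y=X_{B'}$, and let $f_x$ and $f_y$ be the corresponding Jacobians. By symmetry, the twins have common values $d=d_B$ and $r=r_B$.

\begin{lemma}\label{lem:mirror}
For generic $W$ and almost every $\theta\in\R^N$, the matrix
\begin{align}
\begin{bmatrix}(\theta^Tf)_{xy} & f_x^T\\ f_y & 0\end{bmatrix}\label{eq:bord}
\end{align}
has rank at least $d+r$.
\end{lemma}

\begin{proof}
The matrix is polynomial in $(W,\theta)$, so one example suffices. By row and column operations, its rank is the sum of the ranks of $f_x$, of $f_y$, and of the bilinear form $(\theta^Tf)_{xy}$ restricted to $\ker f_x\times\ker f_y$.

Let $\iota$ be the linear map on matrices that exchanges $B$ and $B'$, together with their edges to $\C$. Split a generic matrix as $W_0+E$, where $\iota W_0=W_0$ and $\iota E=-E$. We may assume that $\xi\mapsto\partial_\xi F_B$ has rank $d$ at $W_0$. Choose $2|B|$ distinct real numbers $z_j>\|W_0\|$, and put $h=-\sum_j\ln\chi_\V(z_j)$. At $W_0$, the twins have the same transfer matrix, with the same derivatives. Hence, by \eqref{eq:schur},
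\begin{align*}
h_{xy}(\xi,\xi')=\sum_j\tr\bigl[\Gamma(z_j)\,\partial_\xi F_B(z_j)\,\Gamma(z_j)\,\partial_{\xi'}F_B(z_j)\bigr].
\end{align*}
Each $\Gamma(z_j)$ is positive definite and each $\partial_\xi F_B(z_j)$ is symmetric. So this form is positive semidefinite. Its kernel consists of those $\xi$ for which $\partial_\xi F_B$ vanishes at every $z_j$, and hence identically. Thus, it has rank $d$.

By Newton's identities, $h=\Psi(f)$ near $W_0$ for a smooth function $\Psi$. Let $\theta=\nabla\Psi(f(W_0))$. By the chain rule, the forms $(\theta^Tf)_{xy}$ and $h_{xy}$ agree at $W_0$ on $\ker f_x=\ker f_y$.

The rank of $f_x$ at $W_0$ may be less than $r$, so we move to $W_\tau=W_0+\tau E$. For small $\tau\ne0$, the space $\mathcal K(\tau)=\ker f_x(W_\tau)$ has codimension $r$. Its Pl\"ucker coordinates can be taken to be polynomials in $\tau$. Dividing by their largest common power of $\tau$ shows that $\mathcal K(\tau)$ has the same limit $\mathcal K\subset\ker f_x(W_0)$ from both sides of $0$. Since $f\circ\iota=f$ and $\iota W_\tau=W_{-\tau}$, we have $\ker f_y(W_\tau)=\mathcal K(-\tau)$. Both kernels therefore converge to $\mathcal K$.

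A positive semidefinite form of rank $d$ has rank at least $d-r$ on a subspace of codimension $r$. By lower semicontinuity, $(\theta^Tf)_{xy}(W_\tau)$ has rank at least $d-r$ on $\mathcal K(\tau)\times\mathcal K(-\tau)$ for small $\tau\ne0$. The rank of \eqref{eq:bord} there is at least $r+r+(d-r)$.
\end{proof}

To convert this rank into a volume bound, we use H\"ormander's estimate \cite{Hormander73}. Let $\phi(p,q)$ be real and smooth, and let $\phi_{pq}$ have rank at least $\rho$ at $(p_0,q_0)$. Then, for all $\varphi_1$ and $\varphi_2$ supported in sufficiently small neighborhoods of $p_0$ and $q_0$, and all $0<\epsilon\le1$,
\begin{align}
\Bigl|\iint e^{i\phi(p,q)/\epsilon}\varphi_1(p)\varphi_2(q)\,dp\,dq\Bigr|\le K\epsilon^{\rho/2}\|\varphi_1\|_2\|\varphi_2\|_2.\label{eq:horm}
\end{align}
The cited theorem treats a nonsingular $\phi_{pq}$. The form above follows by freezing the variables outside a nonsingular minor and applying the Cauchy--Schwarz inequality. The neighborhoods and $K$ depend only on a lower bound for this minor and on bounds for finitely many derivatives of $\phi$. They are therefore locally uniform in any smooth parameters.

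\begin{theorem}\label{thm:sce2}
In Scenario~\ref{sce:twin},
\begin{align*}
\ell(\C)=\frac12\sum_B(d_B+r_B).
\end{align*}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:bounds}, only the lower bound is needed. Fix a generic $W$ and $\eta>0$, and let $S$ be an $(\eta,\epsilon)$-flat product set near $X$, with ball centered at $f_0$. Let $B$ and $B'$ be twins, and put $V=\vol S_B\vol S_{B'}$. By Fubini's theorem, we can fix the other blocks so that $\|f-f_0\|\le\epsilon$ on at least a fraction $\eta$ of $S_B\times S_{B'}$. With $\nu$ denoting the standard Gaussian density on $\R^N$,
\begin{align}
\frac{\eta V}3\le\int_{S_B\times S_{B'}}e^{-\|f-f_0\|^2/\epsilon^2}\,dx\,dy
=\int_{S_B\times S_{B'}}\iint e^{i(\sigma+\sigma')^T(f-f_0)/\epsilon}\,\nu(\sigma)\nu(\sigma')\,d\sigma\,d\sigma'\,dx\,dy.\label{eq:gauss}
\end{align}
Let $p=(x,\sigma)$, $q=(y,\sigma')$, and $\phi=(\sigma+\sigma')^Tf$. Then, $\phi_{pq}$ is the matrix \eqref{eq:bord} with $\theta=\sigma+\sigma'$. By Lemma~\ref{lem:mirror}, it has rank at least $d+r$ at $W$ for almost every $(\sigma,\sigma')$.

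By compactness, there are finitely many disjoint product boxes of values $(\sigma,\sigma')$, of total Gaussian measure at least $1-\eta/6$, on each of which \eqref{eq:horm} applies throughout one common neighborhood of $X$. These choices do not depend on $S$, $f_0$, or $\epsilon$. On each box, we absorb the indicator functions, the densities, and the factors involving $f_0$ into $\varphi_1$ and $\varphi_2$. Outside the boxes, we bound the integrand by its absolute value. Then, \eqref{eq:gauss} gives
\begin{align*}
\eta V/3\le\eta V/6+O\bigl(\epsilon^{(d+r)/2}V^{1/2}\bigr),
\end{align*}
so that $\vol S_B\vol S_{B'}=O(\epsilon^{d+r})$.

Arrange each class of mutual twins in a cycle, and multiply this estimate over consecutive ordered pairs. Every component appears twice, so $(\vol S)^2=O(\epsilon^{\sum_B(d_B+r_B)})$. Lemma~\ref{lem:vol} completes the proof.
\end{proof}

\section{Examples}\label{sec:exam}

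In this section, we evaluate the leakage on a family of dense graphs. We then compare the optimum with the algorithm of \cite{YangTang15}.

\subsection{Leakage to a Coalition That Separates Cliques}

Take $k\ge2$ disjoint cliques with $n$ nodes each, and join all their nodes to a coalition of $t<n$ nodes, so that $N=kn+t$. Theorem~\ref{thm:sce2} and \eqref{eq:clique} give
\begin{align}
\ell(\C)=\frac k2\bigl(d+\min\{N,d\}\bigr),\qquad d=n(t+1)-\binom{t+1}2.\label{eq:ex}
\end{align}

First, let $k=t+1$. Then, $\ell(\C)=(t+1)\bigl(N-t-\binom{t+1}2\bigr)$. On every graph, \eqref{eq:rank} and \eqref{eq:bounds} give $\ell(\C)\le(t+1)(N-t)$. So for each fixed $t$, the coefficient $t+1$ of $N$ is the best possible.

Second, let $k=2$ and $n=t+1$. Then, $N=3t+2$ and $\ell(\C)\ge d=\binom{t+2}2\ge N^2/18$. Computing $N$ numbers can thus require disclosing on the order of $N^2$.

Third, let $t=k=3$ and $n=10$. Then, $N=33$, $d=34$, and $\ell(\C)=100.5$. The first-order lower bound in \eqref{eq:bounds} is $99$, and disclosing two of the three transfer matrices leads to $101$. The optimal method has all three components disclose half of the digits of their transfer matrices, followed by a linear correction.

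\subsection{Leakage of the Algorithm of Yang and Tang}

In Algorithm~1 of \cite{YangTang15}, the nodes draw a random vector $y$. Node $i$ then obtains row $a_i^T$ of $A=[\,y\ \ Wy\ \cdots\ W^{N-1}y\,]$ and entry $b_i$ of $b=-W^Ny$. The nodes next run the flow
\begin{align}
\dot x_i=-\alpha_i(a_i^Tx_i-b_i)a_i-\sum_{j\text{ adjacent to }i}\beta_{ij}(x_i-x_j),\label{eq:flow}
\end{align}
with positive gains $\alpha_i$ and $\beta_{ij}=\beta_{ji}$. If $A$ is nonsingular, every $x_i$ converges to the solution $x^*$ of $Ax^*=b$, which lists the coefficients of $\chi_\V$. Let $L_\beta$ be the Laplacian of $\G$ with weights $\beta_{ij}$.

\begin{proposition}\label{pro:yt}
Suppose $y$ is independent of $W$ and has a density, every $x_i(0)$ is zero, node $v$ knows the gains, and $(L_\beta,e_v)$ is controllable. Then, almost surely, $x^*$ and the first $N$ derivatives of $x_v$ at time $0$ determine $W$ up to finitely many possibilities.
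\end{proposition}

\begin{proof}
These data form a polynomial map $\Phi(W,y)$. Let $D=\diag(\alpha_ib_i)A$. If $y$ is replaced by $\tau y$, repeated differentiation of \eqref{eq:flow} gives
\begin{align*}
x_v^{(j)}(0)^T=\tau^2e_v^T(-L_\beta)^{j-1}D(W,y)+O(\tau^4),\qquad j=1,\ldots,N.
\end{align*}
By controllability, the leading coefficients determine $D$ linearly.

Suppose $A$ is nonsingular and no $b_i$ is zero, as happens for $W=\diag(1,\ldots,N)$ and the all-one vector $y$. Then, $(W,y)\mapsto(x^*,D)$ has a smooth local left inverse. Indeed, $(Dx^*)_i=\alpha_ib_i^2$ gives $b$, after which $D$ gives $A$. The first column of $A$ is $y$, and its other columns together with $-b$ form $WA$.

It follows that $\Phi$ has injective derivative at $(W,\tau y)$ for small $\tau\ne0$, and hence generically. The exceptional points form an algebraic set whose image has smaller dimension than the domain of $\Phi$. So the fiber through almost every point avoids them. Such a fiber is a discrete real algebraic set, and is therefore finite.
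\end{proof}

\begin{remark}
The controllability hypothesis holds at every node for almost every $\beta$. It suffices to check this on a spanning tree rooted at $v$, by induction. The block of $L_\beta$ below a child $u$ is the Laplacian of the subtree plus $\beta_{vu}e_ue_u^T$. It is positive definite, and it is controllable from $u$ because feedback preserves controllability. Rescaling the gains in each branch makes the spectra of these blocks disjoint, and \eqref{eq:rec} then applies as in Lemma~\ref{lem:tree}.\qed
\end{remark}

Under these conditions, the algorithm of \cite{YangTang15} discloses the whole matrix to every node, up to a finite ambiguity. On a $2$-connected graph, by comparison, Algorithm~\ref{alg:one} discloses only the $N$ estimated eigenvalues.

\section{Conclusion}\label{sec:conc}

In this paper, we have determined the information that a single passive node must acquire when a network estimates the spectrum of a random symmetric matrix to high accuracy. We have also given an algorithm that is optimal at all nodes simultaneously. For coalitions, we have obtained exact values in two scenarios, and the bounds \eqref{eq:bounds} in general. The exact value for an arbitrary coalition remains open, as does the existence of one algorithm that is optimal against all coalitions. Since our bounds are asymptotic for a fixed graph, it would also be useful to determine the leakage when $\epsilon$ is only polynomially small in $N$.

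\begin{thebibliography}{99}
\small
\bibitem{Franceschelli13} M. Franceschelli, A. Gasparri, A. Giua, and C. Seatzu, ``Decentralized estimation of Laplacian eigenvalues in multi-agent systems,'' \emph{Automatica}, vol.~49, 2013.

\bibitem{YangTang15} M. Yang and C. Y. Tang, ``Distributed estimation of graph spectrum,'' arXiv:1503.08192, 2015.

\bibitem{Charalambous16} T. Charalambous, M. G. Rabbat, M. Johansson, and C. N. Hadjicostis, ``Distributed finite-time computation of digraph parameters: Left-eigenvector, out-degree and spectrum,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~3, pp.~137--148, 2016.

\bibitem{Gusrialdi17} A. Gusrialdi and Z. Qu, ``Distributed estimation of all the eigenvalues and eigenvectors of matrices associated with strongly connected digraphs,'' \emph{IEEE Control Syst. Lett.}, vol.~1, 2017.

\bibitem{Maus25} Y. Maus and T. de Vos, ``Distributed sparsest cut via eigenvalue estimation,'' arXiv:2508.19898, 2025.

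\bibitem{BGW88} M. Ben-Or, S. Goldwasser, and A. Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. STOC}, 1988.

\bibitem{BJLM06} M. Bl\"aser, A. Jakoby, M. Li\'skiewicz, and B. Manthey, ``Private computation: $k$-connected versus $1$-connected networks,'' \emph{J. Cryptology}, vol.~19, pp.~341--357, 2006.

\bibitem{BJLM04} M. Bl\"aser, A. Jakoby, M. Li\'skiewicz, and B. Manthey, ``Privacy in non-private environments,'' in \emph{Proc. ASIACRYPT}, 2004.

\bibitem{LiQ20} Q. Li, J. S. Gundersen, R. Heusdens, and M. G. Christensen, ``Privacy-preserving distributed processing: Metrics, bounds, and algorithms,'' arXiv:2009.01098, 2020.

\bibitem{Kreitz10} G. Kreitz, M. Dam, and D. Wikstr\"om, ``Practical private information aggregation in large networks,'' in \emph{Proc. NordSec}, 2010.

\bibitem{YuW26} W. Yu, J. S. Gundersen, R. Heusdens, and Q. Li, ``When is distributed nonlinear aggregation private? Optimality and information-theoretical bounds,'' arXiv:2601.13001, 2026.

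\bibitem{LiuY19} Y. Liu, J. Wu, I. Manchester, and G. Shi, ``Dynamical privacy in distributed computing, Part I: Privacy loss and PPSC mechanism,'' arXiv:1902.06966, 2019.

\bibitem{FanC26} C. Fan, J. Liu, P. Peng, H. Xu, and Z. Zou, ``Private approximation of graph spectra and cuts via spectral amplifiers,'' arXiv:2607.18846, 2026.

\bibitem{Duarte89} A. Leal Duarte, ``Construction of acyclic matrices from spectral data,'' \emph{Linear Algebra Appl.}, vol.~113, 1989.

\bibitem{Monfared13} K. Hassani Monfared and B. L. Shader, ``Construction of matrices with a given graph and prescribed interlaced spectral data,'' \emph{Linear Algebra Appl.}, vol.~438, 2013.

\bibitem{Maurer93} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.

\bibitem{GuM95} M. Gu and S. C. Eisenstat, ``A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~16, 1995.

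\bibitem{Hochstadt79} H. Hochstadt, ``On the construction of a Jacobi matrix from mixed given data,'' \emph{Linear Algebra Appl.}, vol.~28, 1979.

\bibitem{Abelson80} H. Abelson, ``Lower bounds on information transfer in distributed computations,'' \emph{J. ACM}, vol.~27, 1980.

\bibitem{FILS78} J. Fr\"ohlich, R. Israel, E. H. Lieb, and B. Simon, ``Phase transitions and reflection positivity. I,'' \emph{Comm. Math. Phys.}, vol.~62, 1978.

\bibitem{Hormander73} L. H\"ormander, ``Oscillatory integrals and multipliers on $FL^p$,'' \emph{Ark. Mat.}, vol.~11, pp.~1--11, 1973.
\end{thebibliography}

\end{document}
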